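\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\newcommand{\HH}{{\cal H}}
\newcommand{\U}{{\cal U}}
\newcommand{\x}{{\bf x}}
\newcommand{\g}{{\bf g}}
\newcommand{\vv}{{\bf v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{Proof}{\par\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{The Smallest Eigenvalue of a Hankel Tensor:\\ Interlacing, Approximation and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest Z- and H-eigenvalues of Hankel tensors of even order $m\ge4$ and dimension $n$, reading eigenvectors as polynomials of degree at most $n-1$. Our main result is an oscillation theorem. Suppose that the tensor is positive semidefinite and is not a nonnegative combination of at most $n-2$ point evaluations. Then every eigenvector of the smallest eigenvalue has $n-1$ distinct roots on the real projective line, and any two independent ones strictly interlace. For strong Hankel tensors of fixed order, this gives a deterministic polynomial-time approximation scheme for the smallest Z-eigenvalue, with \emph{relative} error. When the smallest eigenvalue is zero, the Kurdyka-{\L}ojasiewicz exponent at its eigenvectors is at most $1-1/m$ in every dimension, and this bound is sharp. For indefinite Hankel tensors, we prove that computing the smallest Z-eigenvalue exactly is NP-hard for every fixed even $m\ge4$.

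\vspace{3mm}
\noindent{\bf Key words:} approximation scheme, eigenvalue, Hankel tensor, interlacing, Kurdyka-{\L}ojasiewicz exponent, NP-hardness, real-rooted polynomial.

\vspace{3mm}
\noindent{\bf AMS subject classifications (2020):} 15A18, 15A69, 26C10, 65F15, 68Q17.
\end{abstract}

\section{Introduction}

An $m$th order $n$ dimensional Hankel tensor is determined by only $m(n-1)+1$ numbers. Such tensors arise in exponential data fitting, and their products with vectors can be formed by the fast Fourier transform \cite{DQW}. Eigenvalues of tensors, introduced by Qi \cite{Qi05} and Lim \cite{Lim}, are NP-hard to compute in general \cite{HL}. Qi \cite{Qi15} asked whether the Hankel structure allows efficient algorithms for the extreme Z- and H-eigenvalues. The smallest eigenvalue is of particular interest, because its sign decides positive semidefiniteness.

Chen, Qi and Wang \cite{CQW} responded with a curvilinear search algorithm, ACSA, whose iterations cost $\mathcal O(mn\log(mn))$ operations. They proved that it converges to some eigenpair, at a rate governed by an unspecified Kurdyka-{\L}ojasiewicz (KL) exponent. Can the smallest eigenvalue itself be found with a guarantee? How large can the exponent be? The first question is delicate. The smallest eigenvalue of a positive definite Hankel tensor is exponentially small compared with the largest one, so an additive approximation says almost nothing about it.

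Both questions lead to the structure of the eigenvectors. For matrices, total positivity gives the oscillation theory of Gantmacher and Krein \cite{GK}, and Pinkus \cite{Pin} studied its analogue for $\ell_p$ norms. A positive semidefinite Hankel tensor, however, need not come from a positive measure \cite{Qi15}, so this theory is not available. The closest result that we know is due to Kowalczyk and Vill \cite{KV}. For $m=4$, $n=3$ and the eigenvalue zero, they showed that, apart from point evaluations, there are at most three eigenvectors up to scaling, and each is a quadratic with distinct real roots.

In this paper, we prove an oscillation theorem for all even orders $m\ge4$ and all dimensions. It covers every positive semidefinite Hankel tensor outside an explicit class of low rank, and both the smallest Z-eigenvalue and the smallest H-eigenvalue. The eigenvectors have only real simple roots, and any two independent ones strictly interlace. In particular, every sum of $m$th powers of real univariate polynomials is, up to a common factor, a sum of $m$th powers of pairwise interlacing polynomials.

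Real-rootedness has an algorithmic consequence. We show that real-rooted polynomials occupy so little of the unit sphere that they have a $\delta$-net of size $(n/\delta)^{\mathcal O(\log(1/\delta))}$. Hence, for fixed $m$, the smallest Z-eigenvalue of a strong Hankel tensor can be computed within a factor $1+\epsilon$ in polynomial time for each fixed $\epsilon>0$. Strong Hankel tensors are sums of $m$th powers of special linear forms, and they include the Hilbert and Vandermonde tensors tested in \cite{CQW}. For arbitrary linear forms the problem contains the $m\to2$ matrix norm, which has no such scheme unless P$=$NP \cite{BGGLT}.

We also determine the worst KL exponent when the smallest eigenvalue is zero. It equals $1-1/m$, whereas for general tensors it can be exponentially close to one. Finally, we prove that the smallest Z-eigenvalue of an indefinite Hankel tensor is NP-hard to compute. So Qi's question has a negative answer for exact computation, unless P$=$NP. The reduction uses exponentially fine precision and does not exclude approximation.

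Three ideas come from elsewhere. Non-crossing of minimizers is the central principle of the theory of Aubry and Le Daeron \cite{AL}. Our differential identity in the roots is an Euler-Poisson-Darboux equation, whose critical points have been studied in connection with integrable systems \cite{KMM}. The net is built by matching power sums, as in the covers of Poisson binomial distributions by Daskalakis and Papadimitriou \cite{DP}.

Section 2 translates the eigenvalue problem into the language of polynomials. Section 3 proves the oscillation theorem, and Section 4 gives the approximation algorithm. Section 5 treats the KL exponent and the rate of ACSA. Section 6 proves the hardness result, and Section 7 lists what remains open.

\section{Hankel tensors}

Throughout, $m\ge4$ is even, $n\ge2$ and $d=n-1$. Let $P_d$ be the space of real polynomials of degree at most $d$. We identify $\x\in\R^n$ with the polynomial $p(t)=\sum_{k=0}^d p_kt^k$, where $p_k=x_{k+1}$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the Euclidean inner product and norm of coefficient vectors.

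An element of $P_d$ of degree $d-k$ has the root $\infty$ with multiplicity $k$. Real roots thus lie on the circle $\PP=\R\cup\{\infty\}$. A nonzero polynomial is \emph{real-rooted} if all its roots lie on $\PP$. Two elements of $P_d$ \emph{strictly interlace} if their $2d$ roots are distinct points of $\PP$ which alternate around the circle. The linear factor with root $\tan\theta$, and the evaluation of $q\in P_D$ at $\tan a$, are
\[
\ell_\theta(t)=t\cos\theta-\sin\theta,\qquad
\ev_a(q)=\sum_{k=0}^D q_k\sin^ka\,\cos^{D-k}a .
\]
Evaluation is multiplicative, and $\ev_a(\ell_\theta)=\sin(a-\theta)$. We write $\ell'_\theta=\partial_\theta\ell_\theta$. The basis $(\ell_\theta,\ell_\theta')$ of $P_1$ has determinant one with respect to $(1,t)$, and $\ell'_\theta/\ell_\theta=\cot(\theta-a)$ at $t=\tan a$.

The Hankel tensor $\HH$ with generating vector $\vv=(v_0,\ldots,v_{md})^\top$ has the entries $v_{i_1+\cdots+i_m-m}$. Define a linear functional $L$ on $P_{md}$ by $L(t^k)=v_k$. Then
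\[
\HH\x^m=F(p)\equiv L(p^m).
\]
We call such an $F$ a \emph{Hankel form}. It determines $L$, since $m$th powers span $P_{md}$.

\begin{Definition}
The tensor $\HH$ is positive semidefinite if $F\ge0$. It is strong \cite{Qi15} if $L(q^2)\ge0$ for all $q\in P_{md/2}$. It is deficient if $L$ is a nonnegative combination of at most $n-2$ evaluations $\ev_a$.
\end{Definition}

The zeros of a deficient form are the polynomials which vanish at the points of positive weight. They form a subspace of dimension at least two. In particular, a positive definite tensor is never deficient.

Let
\[
N(p)=\|p\|^m\quad\text{(the Z-case)}\qquad\text{or}\qquad N(p)=\sum_kp_k^m\quad\text{(the H-case)}.
\]
The smallest Z- or H-eigenvalue is $\lambda_{\min}=\min_{p\ne0}F(p)/N(p)$, and its eigenvectors are, up to scaling, the minimizers \cite{Qi05}. They are the zeros of the nonnegative form $F-\lambda_{\min}N$. Zeros of forms are always understood to be nonzero vectors, counted up to scaling.

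We use Newton's inequalities in the following form; see \cite{RS} for this and the other classical facts on polynomials. If $r$ is real-rooted, then
\begin{equation}\label{newton}
r_k^2\ge r_{k-1}r_{k+1},\quad\text{with strict inequality if }\ \mathrm{ord}\,r\le k\le\deg r .
\end{equation}
Here $\mathrm{ord}\,r$ is the order of vanishing at $0$. Applying (\ref{newton}) to $A(t)B(1/t)$ gives, for real-rooted $A$ and $B$,
\begin{equation}\label{newton2}
\ip{A}{tB}^2\ge\ip{A}{B}\ip{A}{t^2B}.
\end{equation}

Suppose that $p\ne0$ has a nonreal root. Write $p=GE\bar E$. Here $G$ is real-rooted, $E$ is monic of degree $e\ge1$ with all roots in the open lower half-plane, and $\bar E$ has the conjugate coefficients. Put
\[
S=GE^2,\qquad p_\tau=\mathrm{Re}(\mathrm{e}^{i\tau}S),
\]
where the real part is taken coefficientwise. Along $\R$, the argument of $E$ is strictly monotone and varies by $e\pi$. So $p_\tau/G\in P_{2e}$ has $2e$ distinct roots on $\PP$, and the polynomials $p_\tau$ are real-rooted and span a plane. Since $|S|=|p|$ on $\R$, we have
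\begin{equation}\label{avg}
p^m=\int p_\tau^m\,d\nu(\tau),
\end{equation}
where $\nu$ is the multiple of Lebesgue measure on $[0,2\pi]$ with $\int\cos^m\tau\,d\nu=1$. This averaging leaves every Hankel form unchanged. It strictly increases $N$.

\begin{Lemma}\label{Lavg}
If $p\neq0$ has a nonreal root, then $\int N(p_\tau)\,d\nu>N(p)$.
\end{Lemma}
\begin{Proof}
In the H-case, the integral equals $\sum_k|S_k|^m$. We use Bernstein's majorization argument. For $|\omega|<1$, the polynomial $S-\omega p=GE(E-\omega\bar E)$ has degree $\deg p$ and no root in the open upper half-plane. By the Gauss-Lucas theorem, its derivatives of order $k\le\deg p$ have no root there either. Hence $|p^{(k)}|\le|S^{(k)}|$ in that half-plane, and letting $t\to0$ gives $|p_k|\le|S_k|$. For nonreal $z$ on the unit circle, we have $|S(z)||S(\bar z)|=|p(z)|^2$ and $|S(z)|\ne|S(\bar z)|$. Parseval's identity then gives $\|S\|>\|p\|$. So $|p_k|<|S_k|$ for some $k$.

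In the Z-case, choose $\tau$ such that $W=p_\tau$ is orthogonal to $p$, and let $V=p_{\tau+\pi/2}$. Write $W=Gw$, $V=Gv$ and $p=Gh$, so that $v^2+w^2=h^2$. Let $\tan\theta_i$ be the roots of $w$, and put $w_i=w\ell'_{\theta_i}/\ell_{\theta_i}$. Then $w,w_1,\ldots,w_{2e}$ is a basis of $P_{2e}$. Expand
\[
v=a_0w+\sum_{i\ge1} a_iw_i,\qquad h=b_0w+\sum_{i\ge1} b_iw_i .
\]
Evaluation at $\theta_i$ shows that $|a_i|=|b_i|$ for $i\ge1$. These $a_i$ have a common sign, because $v/w=-\tan(\tau+2\arg E)$ is monotone in the same direction between all its poles.

Let $W_i=Gw_i$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. We claim that $\ip{\Pi W_i}{\Pi W_j}\ge0$. Put $A=W/\ell_{\theta_i}$ and $B=W/\ell_{\theta_j}$. Compute the determinant of the bilinear form $(k,l)\mapsto\ip{kA}{lB}$ on $P_1\times P_1$, first in the bases $(\ell_{\theta_i},\ell_{\theta_i}')$, $(\ell_{\theta_j},\ell_{\theta_j}')$ and then in the basis $(1,t)$. This gives
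\[
\|W\|^2\ip{W_i}{W_j}-\ip{W_i}{W}\ip{W}{W_j}=\ip{A}{B}^2-\ip{tA}{B}\ip{A}{tB}.
\]
The right side is nonnegative by (\ref{newton2}) applied to $tA$ and $B$, which proves the claim. Since $p=\Pi p$, it follows that
\[
\|p\|=\Big\|\sum_{i\ge1} b_i\Pi W_i\Big\|\le\Big\|\sum_{i\ge1} a_i\Pi W_i\Big\|=\|\Pi V\|\le\|V\| .
\]
Finally, let $u=V/\|V\|$. The polynomials $p_\tau$ span a plane, so
\[
\int\|p_\tau\|^md\nu>\int\ip{p_\tau}{u}^md\nu=|\ip{S}{u}|^m\ge\|V\|^m\ge\|p\|^m .
\]
\end{Proof}

For a form $\Phi$ on $P_d$ with Hessian $\Phi''$, and for $r\in P_{d-2}$, define
\[
T_r\Phi(p)=\Phi''(p)[tr,tr]-\Phi''(p)[r,t^2r].
\]
This vanishes for Hankel forms, since $F''(p)[A,B]=m(m-1)L(p^{m-2}AB)$. For any angles $\alpha$ and $\beta$, we have
\begin{equation}\label{Tinv}
T_r\Phi(p)=\Phi''(p)[\ell_\alpha'\ell_\beta r,\ \ell_\alpha\ell_\beta'r]-\Phi''(p)[\ell_\alpha\ell_\beta r,\ \ell'_\alpha\ell_\beta'r].
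\end{equation}
Indeed, the right side is bilinear and alternating in $(\ell_\alpha,\ell'_\alpha)$ and in $(\ell_\beta,\ell_\beta')$, and both pairs have determinant one.

\begin{Lemma}\label{LT}
Let $p=Qr$ be real-rooted, with $Q\in P_2$. Then $T_rN(p)\ge0$. Equality can occur only in the H-case, and only if $r$ is a monomial and $Q\in\mathrm{span}\{1,t^2\}$.
\end{Lemma}
\begin{Proof}
In the Z-case, $T_rN(p)$ equals
\[
m\|p\|^{m-2}\big(\|r\|^2-\ip{r}{t^2r}\big)+m(m-2)\|p\|^{m-4}\big(\ip{p}{tr}^2-\ip{p}{r}\ip{p}{t^2r}\big).
\]
The first term is positive by the Cauchy-Schwarz inequality. The second is nonnegative by (\ref{newton2}).

In the H-case, $T_rN(p)=m(m-1)\sum_kp_k^{m-2}(r_{k-1}^2-r_kr_{k-2})\ge0$. Suppose that equality holds, and let $i=\mathrm{ord}\,r$ and $j=\deg r$. By (\ref{newton}), $p_k=0$ for $i+1\le k\le j+1$. So $p=at^i+bt^{j+2}$. If $j>i$, then $p$ is not a monomial, because its factor $r$ is not. Then $ab\ne0$ and $p$ has a nonreal root, a contradiction. Hence $j=i$.
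\end{Proof}

\section{An oscillation theorem}

\subsection{The eigenvalue zero}

\begin{Lemma}\label{Lsign}
Let $D\ge2$ and $0<k<mD$. The coefficient of $t^k$ in $s^m$ takes both signs as $s$ ranges over $P_D$.
\end{Lemma}
\begin{Proof}
Restricting $s$ to a suitable subspace $t^jP_2$, we may assume $D=2$. Reversing the coefficients, we may also assume $k\le m$. Let $c_j(y)$ be the coefficients of $((1+t)(1-yt))^m$. At $y=0$, the numbers $c_0,\ldots,c_k$ are positive. Since $c_1=m(1-y)$, the case $k=1$ is clear. For $k\ge2$, take the least $y>0$ at which some $c_j$ with $1\le j<k$ vanishes. By (\ref{newton}), $c_{j-1}c_{j+1}<0$ there. As $c_0,\ldots,c_{k-1}$ are still nonnegative, we get $j+1=k$ and $c_k<0$.
\end{Proof}

\begin{Theorem}\label{Tzero}
Suppose that $\HH$ is positive semidefinite and not deficient. Then $F$ has finitely many zeros, and each zero $p$ has $d$ distinct roots on $\PP$. In a suitable affine chart $y\in\R^d$ centered at $p$,
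\begin{equation}\label{normal}
F=\sum_{i=1}^dy_i^{k_i}b_i(y),
\end{equation}
where the $k_i$ are even, $2\le k_i\le m$, and the $b_i$ are polynomials with $b_i(0)>0$.
\end{Theorem}
\begin{Proof}
Let $p$ be a zero. Rotations of $\PP$ act linearly on the spaces $P_D$, respect products and permute the evaluations. So we may assume that $\infty$ is not a root of $p$.

\emph{Case 1: $p$ is real-rooted and has a multiple root.} Let $D_c$ be the multiplicity of the root $c$. The gradient of $F$ vanishes at $p$, so $L$ annihilates $p^{m-1}P_d$. Hence
\[
L(q)=\sum_c\ \sum_{k<(m-1)D_c}w_{c,k}\,q^{(k)}(c).
\]
Fix a root $c$ which contributes to this sum, and let $k$ be the largest index with $w_{c,k}\ne0$.

If $D_c\ge2$, take $h=p/(t-c)^{D_c}$ and $s\in P_{D_c}$. Only the root $c$ contributes to the value of $F$ at $h(t)s((t-c)/\epsilon)$. Multiplying this value by $\epsilon^k$ and letting $\epsilon\downarrow0$, we obtain $w_{c,k}\cdot(s^m)_k\ge0$ for every $s$. Lemma \ref{Lsign} forces $k=0$.

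Now only derivatives of order less than $m$ occur at any root. If $D_c=1$, let $h$ be the product of $t-c'$ over the other distinct roots. Its degree is at most $d-2$, so the same argument with $s\in P_2$ gives $k=0$. Thus $L$ is a combination of at most $d-1$ evaluations, and the same tests show that the weights are nonnegative. So $\HH$ is deficient, and this case does not occur.

\emph{Case 2: $p$ has distinct real roots $c_1,\ldots,c_d$.} Put $u_i=1/(t-c_i)$ and $\mu_{i,k}=L(p^mu_i^k)$ for $1\le k\le m$. Use the chart $y\mapsto p\,(1+\sum_iy_iu_i)$. On the $i$th axis,
\[
F=\sum_{k=1}^m\binom mk\mu_{i,k}y_i^k .
\]
Suppose that this vanishes identically. Then $F=0$ on $pu_iP_1$. For $d=1$ this means $L=0$, and for $d\ge2$ it produces a zero as in Case 1. Both are excluded. So there is a least $k_i$ with $\mu_{i,k_i}\ne0$. Since $F\ge0$, $k_i$ is even and $\mu_{i,k_i}>0$.

For a multi-index $\alpha\ne0$, the coefficient of $y^\alpha$ in $F$ is a multiple of $L(p^m\prod_iu_i^{\alpha_i})$. By partial fractions, it is a combination of the $\mu_{i,k}$ with $k\le\alpha_i$. It therefore vanishes unless $\alpha_i\ge k_i$ for some $i$. This proves (\ref{normal}), and $p$ is an isolated zero.

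\emph{Case 3: $p$ has a nonreal root.} By (\ref{avg}), every $p_\tau$ is a zero. These zeros are real-rooted and not isolated, which contradicts the first two cases.

So all zeros are isolated. They are finite in number because projective space is compact.
\end{Proof}

\subsection{Positive eigenvalues}

The proof of interlacing removes one root at a time. We need a class of forms which is closed under this operation.

\begin{Definition}
A form $\Phi$ on $P_d$ is admissible if it is nonnegative and
\[
\Phi(p)=L(p^m)-\lambda N(gp),
\]
where $L$ is linear, $g$ is real-rooted, and either $\lambda>0$, or $\lambda=0$ and $L$ is not deficient.
\end{Definition}

\begin{Lemma}\label{Ladm}
Let $\Phi$ be admissible.
\begin{itemize}
\item[(i)] Every zero of $\Phi$ has $d$ distinct roots on $\PP$.
\item[(ii)] $T_r\Phi(p)\le0$ whenever $p=Qr$ is real-rooted, $Q\in P_2$ and $r\in P_{d-2}$.
\item[(iii)] For all but finitely many zeros $p$, all the inequalities in (ii) are strict.
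\end{itemize}
\end{Lemma}
\begin{Proof}
We have $T_r\Phi(p)=-\lambda T_{gr}N(gp)$, so (ii) follows from Lemma \ref{LT}. If $\lambda=0$, then (i) and (iii) follow from Theorem \ref{Tzero}. Let $\lambda>0$.

If $p$ has a nonreal root, then (\ref{avg}) and Lemma \ref{Lavg}, applied to $gp$, give
\[
L(p^m)=\int L(p_\tau^m)\,d\nu\ge\lambda\int N(gp_\tau)\,d\nu>\lambda N(gp).
\]
So all zeros are real-rooted.

Suppose that $p=\ell_\alpha^2r$ is a zero. The Hessian at $p$ is positive semidefinite and annihilates $p$. Hence (\ref{Tinv}) with $\beta=\alpha$ gives $T_r\Phi(p)\ge0$. By Lemma \ref{LT}, we are in the H-case, $gr$ is a monomial, and $\ell_\alpha^2$ is $1$ or $t^2$. So for some $\lambda'>0$ and all $Q\in P_2$,
\[
\tilde F(Q)\equiv L(Q^mr^m)-\lambda'(Q_0^m+Q_2^m)=\Phi(Qr)+\lambda'Q_1^m\ \ge\ \lambda'Q_1^m .
\]
The Hankel form $\tilde F$ has the zero $\ell_\alpha^2$, so it is deficient by Theorem \ref{Tzero}. It is then a multiple of $Q_2^m$ or of $Q_0^m$. This contradicts $\tilde F(t)\ge\lambda'$, and (i) is proved.

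By Lemma \ref{LT}, a zero with equality in (ii) lies in one of finitely many subspaces $\{p:gp\in\mathrm{span}\{t^j,t^{j+2}\}\}$. If one of them contained infinitely many zeros, it would be a plane on which $\Phi$ vanishes. Then some zero would satisfy $gp=t^j(1+t^2)$, contrary to (i).
\end{Proof}

\subsection{Interlacing}

\begin{Theorem}\label{Tmain}
Suppose that the Hankel tensor $\HH$ is positive semidefinite and not deficient. Then every eigenvector of its smallest Z-eigenvalue has $n-1$ distinct roots on $\PP$, and any two linearly independent such eigenvectors strictly interlace. The same holds for the smallest H-eigenvalue.
\end{Theorem}
\begin{Proof}
The form $F-\lambda_{\min}N$ is admissible, so the first assertion is Lemma \ref{Ladm}(i). We prove by induction on $d$ that any two distinct zeros of an admissible form $\Phi$ strictly interlace. This is trivial for $d=1$. Let $d\ge2$. We will fix one root, minimize over the others, and show that they all move forward when the fixed root does.

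\emph{Step 1: fixing one root.} For $a\in\R$, let
\[
B(a)=\min_{0\ne R\in P_{d-1}}\frac{\Phi(\ell_aR)}{\ev_a(R)^m}.
\]
No zero of $\Phi$ has a double root, so the numerator and the denominator never vanish together. The quotient is therefore a continuous function of $(a,R)$ with values in $[0,\infty]$. So the minimum is attained, and the set of minimizers has a closed graph.

The minimizers are the zeros of the form $R\mapsto\Phi(\ell_aR)-B(a)\ev_a(R)^m$, which is admissible on $P_{d-1}$. Indeed, if $\lambda=0$ and it were deficient, it would vanish on a plane, and hence at some $R\ne0$ with $\ev_a(R)=0$.

Thus each minimizer is a multiple of $\prod_{j=1}^{d-1}\ell_{\theta_j}$ with $a<\theta_1<\cdots<\theta_{d-1}<a+\pi$. Let $M(a)$ be the set of these vectors $\theta$. By induction, any two distinct elements of $M(a)$ can be named $\alpha$ and $\beta$ so that
\begin{equation}\label{order}
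\alpha_1<\beta_1<\alpha_2<\cdots<\alpha_{d-1}<\beta_{d-1}.
\end{equation}
In particular, $M(a)$ is totally ordered by coordinatewise comparison.

\emph{Step 2: two differential identities.} Put $\theta_0=a$, $p=\prod_{j=0}^{d-1}\ell_{\theta_j}$ and $\varphi=\Phi(p)$. Subscripts on $\varphi$ and on $\Psi$ below denote derivatives with respect to the angles. For $i\ne j$, let $T_{ij}=T_r\Phi(p)\le0$, where $r=p/(\ell_{\theta_i}\ell_{\theta_j})$. The chain rule, (\ref{Tinv}) and Euler's identity give $\varphi_{ij}=m\Phi'(p)[\partial_i\partial_jp]+T_{ij}$. The addition formula for the cotangent gives $\partial_i\partial_jp=-p+\cot(\theta_i-\theta_j)(\partial_jp-\partial_ip)$. Hence
\begin{equation}\label{epd}
\varphi_{ij}+m^2\varphi-m\cot(\theta_i-\theta_j)(\varphi_j-\varphi_i)=T_{ij}.
\end{equation}

Let $\Gamma=\prod_{j\ge1}\sin^m(\theta_j-a)$, so that $\Psi=\varphi/\Gamma$ is the quotient in Step 1. For $i,j\ge1$, the function $\Gamma$ satisfies (\ref{epd}) with right side zero, because it is a Hankel form in $R$. Therefore
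\begin{equation}\label{offdiag}
\Psi_{ij}=T_{ij}/\Gamma\le0\qquad\text{if }\theta\in M(a),\ i,j\ge1,\ i\ne j .
\end{equation}
Next, put $c_j=\cot(\theta_j-a)$ and $\sigma=\sum_{j\ge1}c_j$. Then
\[
\partial_j\Gamma=mc_j\Gamma,\qquad \partial_0\Gamma=-m\sigma\Gamma,\qquad
\partial_0\partial_j\Gamma=\big(m(1+c_j^2)-m^2c_j\sigma\big)\Gamma .
\]
Substituting $\varphi=\Gamma\Psi$ in (\ref{epd}) with $i=0$, we obtain
\begin{equation}\label{twist}
\partial_j(\Psi_0-\kappa_j\Psi)=-e_j,
\end{equation}
where
\[
\kappa_j=m(\sigma-c_j),\qquad e_j=m(m+1)(1+c_j^2)\Psi-T_{0j}/\Gamma\ \ge0 .
\]
Note that $\kappa_j$ does not depend on $\theta_j$.

\emph{Step 3: $\Psi_0$ strictly decreases along the ordered set $M(a)$.} Let $\alpha,\beta\in M(a)$ satisfy (\ref{order}). Go from $\alpha$ to $\beta$ by moving $\theta_1$ first, then $\theta_2$, and so on. Let $D_j\ge0$ be the value of $\Psi-B(a)$ after $j$ moves. Then $D_0=D_{d-1}=0$. During the $j$th move, $\kappa_j$ has a constant value $K_j$, and
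\[
K_j-K_{j+1}=m\big(\cot(\alpha_{j+1}-a)-\cot(\beta_j-a)\big)<0 .
\]
Integrating (\ref{twist}) and summing by parts, we get
\[
\Psi_0(a,\beta)-\Psi_0(a,\alpha)=\sum_{j=1}^{d-2}(K_j-K_{j+1})D_j-\sum_{j=1}^{d-1}\int_{\alpha_j}^{\beta_j}e_j\,d\theta_j\ \le0 .
\]
Equality would force $\varphi=0$ during the first move. By analyticity, $\varphi$ would then vanish for all values of $\theta_1$, including $\theta_1=a$. This gives a zero with a double root. So the inequality is strict.

\emph{Step 4: the minimizers increase with $a$.} Let $\theta(a)$ be the least element of $M(a)$. It is semialgebraic in the sines and cosines of the angles. So it has one-sided limits everywhere, and on each bounded interval it is $C^1$ outside a finite set. We add to this set the roots of the exceptional zeros in Lemma \ref{Ladm}(iii). At every other $a$, all $e_j$ are positive at $\theta(a)$, since either $\Psi>0$ or all $T_{0j}<0$.

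At such an $a$, differentiate the equations $\Psi_j(a,\theta(a))=0$. By (\ref{twist}), $Hy=e$, where $y=\theta'(a)$ and $H=(\Psi_{ij})_{i,j\ge1}$. The matrix $H$ is positive semidefinite, and its off-diagonal entries are nonpositive by (\ref{offdiag}). Split $y=y^+-y^-$ into its positive and negative parts. Then
\[
e^\top y^-=(y^-)^\top Hy^+-(y^-)^\top Hy^-\le0 .
\]
So $y\ge0$, and then $H_{jj}y_j\ge e_j>0$. Hence $\theta_j'(a)>0$ for every $j$.

It remains to control the jumps. Let $a$ be arbitrary and $\theta\in M(a)$. For $a'<a$ close to $a$, minimality at $a$ and at $a'$ gives
\[
\Psi(a,\theta)-\Psi(a',\theta)\le\Psi(a,\theta(a'))-\Psi(a',\theta(a')).
\]
Divide by $a-a'$ and let $a'\uparrow a$. We get $\Psi_0(a,\theta)\le\Psi_0(a,\theta(a-))$. Since $\theta(a-)\in M(a)$, Step 3 yields $\theta(a-)\le\theta$. In the same way, $\theta\le\theta(a+)$. Altogether,
\begin{equation}\label{mono}
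a<b,\quad \alpha\in M(a),\quad \beta\in M(b)\quad\Longrightarrow\quad \alpha_j<\beta_j\ \text{ for all }j .
\end{equation}

\emph{Step 5: conclusion.} Take two distinct zeros of $\Phi$. List the angles of their roots as increasing sequences $(\xi_i)_{i\in\mathbb Z}$ and $(\zeta_j)_{j\in\mathbb Z}$, with $\xi_{i+d}=\xi_i+\pi$ and $\zeta_{j+d}=\zeta_j+\pi$. Then $(\xi_{i+1},\ldots,\xi_{i+d-1})\in M(\xi_i)$, and likewise for $\zeta$. By (\ref{mono}), a strict inequality between $\xi_i$ and $\zeta_j$ passes to $\xi_{i+1}$ and $\zeta_{j+1}$.

If $\xi_i=\zeta_j$ for some $i$ and $j$, then by periodicity no later pair can be unequal, and the zeros coincide. So they have no common root. Moreover, $\xi_i<\zeta_j<\zeta_{j+1}<\xi_{i+1}$ is impossible. Each of the $d$ arcs between the roots of the first zero thus contains exactly one root of the second.
\end{Proof}

\begin{Example}
The tensor with $m=n=4$ and $\vv=(8,0,2,0,1,0,1,0,1,0,2,0,8)^\top$ is a test problem in \cite{CQW}. It is positive semidefinite and has the zero $1-2t^2$ \cite{CQW15}. By symmetry, $t^3-2t$ is also a zero. Their roots $-\sqrt2,\,-1/\sqrt2,\,0,\,1/\sqrt2,\,\sqrt2,\,\infty$ alternate.

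Semidefiniteness cannot be dropped. For $\vv=-(1,\ldots,1)^\top$ and $n\ge3$, the minimizer $1+t+\cdots+t^d$ has nonreal roots.
\end{Example}

A positive polynomial is a sum of two squares with interlacing roots \cite{KS}. For higher even powers, the number of terms cannot be bounded independently of the degree \cite{Kow}. Theorem \ref{Tmain} shows that the interlacing nevertheless survives.

\begin{Theorem}
Let $q\in P_{md}$ be a sum of $m$th powers of elements of $P_d$, and suppose that $q$ has no root on $\PP$. Then $q$ is a sum of $m$th powers of elements of $P_d$ which strictly interlace pairwise.
\end{Theorem}
\begin{Proof}
The sums of $m$th powers form a closed convex cone $\Sigma$ with nonempty interior. If $q$ lies on its boundary, take a nonzero functional $L\ge0$ on $\Sigma$ with $L(q)=0$. It is not deficient, because $q$ has no root on $\PP$. The polynomials in any decomposition of $q$ are zeros of $F$, and Theorem \ref{Tmain} applies after proportional terms are merged.

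Otherwise, let $h(q)$ be the maximum of $\sum_j\|r_j\|^m$ over all decompositions $q=\sum_jr_j^m$ with $r_j\in P_d$. It is attained, by Carath\'eodory's theorem and compactness. The function $h$ is concave and positively homogeneous on $\Sigma$. As $q$ is an interior point, there is a linear $L\ge h$ with $L(q)=h(q)$. Then $L(p^m)\ge\|p\|^m$ for all $p$, with equality at the optimal $r_j$. Theorem \ref{Tmain} applies again.
\end{Proof}

A root of $q$ on $\PP$ is a common root of all the summands, so it can be factored out first.

\section{An approximation algorithm}

In this section, we consider Z-eigenvalues. Let $\HH$ be positive definite and $k=\lfloor d/2\rfloor$. Apply (\ref{avg}) to $p=(1+t^2)^k$. Here $\|p\|\le2^k$, while $S=(t+i)^{2k}$ has a coefficient of modulus at least $4^k/n$. So the largest Z-eigenvalue satisfies
\[
\lambda_{\max}\ge(2^k/n)^m\lambda_{\min}.
\]
For matrices, this ill-conditioning is well known \cite{Bec}. It means that evaluating $F$ on a net does not approximate $\lambda_{\min}$. We use the net only to linearize the denominator $\|p\|$.

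\begin{Lemma}\label{Lnet}
There are absolute constants $C,\delta_0>0$ with the following property. For rational $\delta\in(0,\delta_0)$, one can construct in time $(n/\delta)^{\mathcal O(\log(1/\delta))}$ a set $\U\subset P_d$ of nonzero rational polynomials such that, for every real-rooted $p\in P_d$, there are $u\in\U$ and $c\in\R$ with $\|p-cu\|\le C\delta\|p\|$.
\end{Lemma}
\begin{Proof}
We may assume that $1/\delta$ is an integer. All implied constants are absolute.

\emph{Step 1: rounding the roots.} Up to a scalar, $p$ is a product of $d$ factors of the two types $1-st$ and $t-s$, with $|s|\le1$. If $p=(1-st)r$, then $r$ is a truncation of $p\sum_{j<d}s^jt^j$, so $\|r\|\le d\|p\|$. By reversal, the same bound holds for the other type. Round the parameters $s$, one at a time, to multiples of $\delta/d^2$. This changes $p$ by $\mathcal O(\delta)\|p\|$. So we may assume that $p$ is a multiple of a \emph{grid product}, that is, a product of $d$ rounded factors.

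\emph{Step 2: concentration.} Let $q$ be a grid product, $z=\mathrm{e}^{i\theta}$ with $\theta\in[0,\pi]$, and $x=\cos\theta$. The function
\[
\psi(x)=\log|q(z)|^2=\sum_s\log(1+s^2-2sx)
\]
is concave. In particular, $|q(z)|$ is unimodal in $\theta$. The intervals $I_j=\{\psi\ge\max\psi-j\}$ satisfy $|I_j|\le j|I_1|$ for $j\ge1$.

Let $\omega$ be the measure $dx/\sqrt{1-x^2}$, so that $\pi\|q\|^2=\int \mathrm{e}^\psi d\omega$. If $\mu$ is the maximum of $\sqrt{1-x^2}$ on $I_j$, the concavity of $1-x^2$ gives $\omega(I_j)\le2|I_j|/\mu$. Hence $\omega(I_j)\le2j\,\omega(I_1)$. So $I_{j+1}\setminus I_j$ carries a fraction $\mathcal O(j\mathrm{e}^{-j})$ of $\|q\|^2$. Summing over $j$, we find that
\begin{equation}\label{tail}
\text{the set }\{|q|\le6\delta^2\max|q|\}\text{ carries a fraction }\mathcal O(\delta^2)\text{ of }\|q\|^2 .
\end{equation}

\emph{Step 3: a window.} Normalize $p$ so that $\max|p(z)|=1$. By Bernstein's inequality, $|p(z)|$ is $d$-Lipschitz in $\theta$. Call a subinterval of $[0,\pi]$ of positive length a \emph{window} if its ends are multiples of $\pi\delta^2/(4d)$. Let $J$ be the largest window on which $|p|\ge\delta^2$. It contains a maximum point of $|p|$. At each end of $J$ other than $0$ and $\pi$, we have $|p|\le2\delta^2$.

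Let $\rho$ be the length of $J$, $\theta_*$ its midpoint and $z_*=\mathrm{e}^{i\theta_*}$. On $J$, write
\[
1-sz=(1-sz_*)(1-\beta\zeta),\qquad \beta=\frac{\rho s}{1-sz_*},\qquad \zeta=\frac{z-z_*}{\rho}.
\]
Then $|\zeta|\le1/2$. Also $|\beta|\le\pi$, since $|1-sz_*|\ge\sin\theta_*\ge\rho/\pi$. Therefore the function $\psi$ belonging to $p$ satisfies, on $\cos J$,
\[
-\psi''=\sum_s\frac{4s^2}{|1-sz|^4}\ge\frac{4}{81\rho^4}\sum_s|\beta|^4 .
\]
The interval $\cos J$ has length at least $2\rho^2/\pi^2$, and $\psi$ varies on it by at most $4\log(1/\delta)$. A function with $-\psi''\ge\gamma$ on an interval of length $l$ varies by at least $\gamma l^2/8$. Hence
\begin{equation}\label{four}
\sum_s|\beta|^4\le K\equiv\lceil2\cdot10^4\log(1/\delta)\rceil .
\end{equation}

\emph{Step 4: signatures.} Fix a window, and let $R=\lceil\log_2(K/\delta)\rceil$. Label each rounded factor large or small, so that large factors have $|\beta|\ge1/2$ and small factors have $|\beta|\le1$. For each factor, compute $\beta,\ldots,\beta^R$, $|\beta|^4$ and a bounded choice of its argument at $z_*$. Round their real and imaginary parts to multiples of $\delta/d$. The \emph{signature} of a product consists of:
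\begin{itemize}
\item the number of factors of each type, and the multiset of large factors;
\item for each type, the sums of the rounded quantities over its small factors.
\end{itemize}
Consider only products with at most $16K$ large factors. By (\ref{four}), $p$ is among them for its window $J$. There are $(n/\delta)^{\mathcal O(K+R)}$ signatures. Signatures are additive, so we can build products one factor at a time, keeping one product for each signature. Let $\U$ consist of the products of $d$ factors kept for all windows. The running time is as claimed.

Let $u\in\U$ have the same signature as $p$ for $J$. We have $z-s=z\,\overline{(1-sz)}$. For a small factor,
\[
\log(1-\beta\zeta)=-\sum_{r=1}^R\frac{\beta^r\zeta^r}{r}+\mathcal O(2^{-R}|\beta|^4).
\]
The large factors and the powers of $z$ cancel in $u/p$. By (\ref{four}) and the equality of signatures, there is a $c>0$ with $cu=(1+\mathcal O(\delta))p$ on $J$. For small $\delta_0$, it follows that $\max_J|cu|\ge1/2$, and that $|cu|\le3\delta^2$ at the ends of $J$ other than $0$ and $\pi$. By unimodality and (\ref{tail}), both $p$ and $cu$ have only a fraction $\mathcal O(\delta^2)$ of their squared norm outside $J$. So $\|p-cu\|=\mathcal O(\delta)\|p\|$.
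\end{Proof}

\begin{algorithm}[ht]
\caption{The smallest Z-eigenvalue of a strong Hankel tensor.}\label{alg}
\begin{algorithmic}[1]
\STATE Form the quadratic form $Q(p)=L((1+t^2)^{(m/2-1)d}p^2)$. If it is singular, return $0$ and a null vector of $Q$.
\STATE Construct $\U$ by Lemma \ref{Lnet} with $\delta=c_0\epsilon/m$, where $c_0$ is a small absolute constant.
\FOR{$u\in\U$}
\STATE Find $q_u$ with $\ip{u}{q_u}=1$ and $F(q_u)\le(1+\delta)\min\{F(q):\ip{u}{q}=1\}$.
\ENDFOR
\STATE Return the least of the values $F(q_u)/\|q_u\|^m$, together with its $q_u$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}
Fix an even $m\ge4$. Let $\HH$ be a strong Hankel tensor whose generating vector is rational with bit size $b$, and let $1/\epsilon\ge2$ be an integer. Algorithm \ref{alg} returns a rational vector $\x\ne0$ with
\[
\lambda_{\min}\le\frac{\HH\x^m}{\|\x\|^m}\le(1+\epsilon)\lambda_{\min},
\]
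where $\lambda_{\min}$ is the smallest Z-eigenvalue. It is deterministic and uses
$(n/\epsilon)^{\mathcal O(\log(1/\epsilon))}\,b^{\mathcal O(1)}$ bit operations.
\end{Theorem}
\begin{Proof}
Nonnegative univariate polynomials are sums of squares, so $L$ is nonnegative on them. By conic duality, $L=\sum_iw_i\ev_{a_i}$ with finitely many $w_i>0$. Hence
\[
F(p)=\sum_iw_i\ev_{a_i}(p)^m,\qquad Q(p)=\sum_iw_i\ev_{a_i}(p)^2 .
\]
In particular, $F$ is convex and has the same zeros as $Q$. This justifies line 1.

Suppose that $Q$ is positive definite. Its matrix is rational with polynomial bit size, and so is the number $w=\sum_iw_i=L((1+t^2)^{md/2})$. Jensen's inequality gives $F\ge w^{1-m/2}Q^{m/2}$. Hence $\lambda_{\min}\ge2^{-\mathrm{poly}(n,b)}$. Line 4 is thus a convex program whose minimizer has norm at most $2^{\mathrm{poly}}$ and whose value is at least $2^{-\mathrm{poly}}$. Here the polynomials depend on $n$, $b$ and $\log(1/\delta)$. After a rational parametrization of the hyperplane, the ellipsoid method \cite{GLS} solves it to the required accuracy in polynomial time.

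Let $p$ be a unit eigenvector of $\lambda_{\min}$. It is real-rooted by Theorem \ref{Tmain}. So some $u\in\U$ satisfies $|\ip{u}{p}|\ge(1-C\delta)\|u\|$. The point $p/\ip{u}{p}$ is feasible in line 4, and $\|q_u\|\ge1/\|u\|$. Therefore
\[
\frac{F(q_u)}{\|q_u\|^m}\le(1+\delta)\frac{\lambda_{\min}\|u\|^m}{\ip{u}{p}^m}
\le\frac{1+\delta}{(1-C\delta)^m}\,\lambda_{\min}\le(1+\epsilon)\lambda_{\min}.
\]
\end{Proof}

\section{Convergence analysis}

Let $f=F/N$ on the unit sphere, in the Z-case or the H-case, and let $\g$ be its gradient. With $\g_k=\g(\x_k)$, ACSA \cite{CQW} is the iteration
\[
\x_{k+1}=\frac{(1-\alpha_k^2\|\g_k\|^2)\x_k-2\alpha_k\g_k}{1+\alpha_k^2\|\g_k\|^2}.
\]
The step $\alpha_k$ is found by backtracking from a trial step until
\begin{equation}\label{armijo}
f(\x_{k+1})\le f(\x_k)-\eta\alpha_k\|\g_k\|^2,
\end{equation}
where $\eta\in(0,1/2]$. We assume that the trial steps lie in a fixed compact subinterval of $(0,\infty)$. Since $f$ is smooth, the accepted steps are then bounded away from zero \cite[Section 4.1]{CQW}.

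For general tensors, the KL exponent can be very poor. An example of the kind considered by Koll\'ar \cite{Kol} is
\[
x_n^m+\sum_{i=2}^{n-1}\big(x_1^{m/2-1}x_{i+1}-x_i^{m/2}\big)^2 .
\]
This form has an isolated zero, and it vanishes to order $m(m/2)^{n-2}$ along a smooth curve through that zero. Theorem \ref{Tzero} excludes such behavior for Hankel tensors.

\begin{Theorem}
Suppose that the smallest eigenvalue of the Hankel tensor $\HH$ is zero. Then there are $c,\epsilon_0>0$ such that
\begin{equation}\label{KL}
\|\g(\x)\|\ge c\,f(\x)^{1-1/m}\qquad\text{whenever }\|\x\|=1\text{ and }f(\x)\le\epsilon_0 .
\end{equation}
Every infinite run of ACSA with $f(\x_k)\to0$ converges to an eigenvector $\x_*$, and
\[
f(\x_k)=\mathcal O\big(k^{-m/(m-2)}\big),\qquad \|\x_k-\x_*\|=\mathcal O\big(k^{-1/(m-2)}\big).
\]
The constants depend on $\HH$ and on the run. For every $m$ and $n$, the three exponents are best possible.
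\end{Theorem}
\begin{Proof}
Near any zero, there are local coordinates $y$ on the sphere in which $f=\sum_{i\le r}y_i^{k_i}b_i(y)$, with even $k_i\le m$ and smooth $b_i>0$. If $\HH$ is not deficient, this follows from (\ref{normal}). If it is deficient, take its $r$ evaluations as the first coordinates, with $k_i=m$. Close to the zero,
\[
\sum_{i\le r}\frac{y_i}{k_i}\,\partial_if=\sum_{i\le r}y_i^{k_i}\big(b_i(y)+\mathcal O(\|y\|)\big)\ge\frac f2,
\qquad |y_i|=\mathcal O(f^{1/m})\quad(i\le r).
\]
These two estimates and compactness give (\ref{KL}).

Write $f_k=f(\x_k)$. By (\ref{armijo}) and (\ref{KL}), $f_{k+1}\le f_k-c'f_k^{2-2/m}$ for large $k$. So $f_k^{-(m-2)/m}$ grows at least linearly. By the concavity of $s^{1/m}$, we also have
\[
\|\x_{k+1}-\x_k\|\le2\alpha_k\|\g_k\|\le\frac{2(f_k-f_{k+1})}{\eta\|\g_k\|}
\le\frac{2m}{\eta c}\big(f_k^{1/m}-f_{k+1}^{1/m}\big).
\]
Hence the iterates converge, and $\|\x_k-\x_*\|=\mathcal O(f_k^{1/m})$.

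For sharpness, let $L$ be the sum of the evaluations at $d$ distinct points. Near its zero $\x_*$, the function $f$ is comparable to $\|\x-\x_*\|^m$, and $\|\g\|=\mathcal O(\|\x-\x_*\|^{m-1})$. So the exponent in (\ref{KL}) cannot be lowered. The distances $\Delta_k=\|\x_k-\x_*\|$ satisfy $\Delta_{k+1}\ge\Delta_k-\mathcal O(\Delta_k^{m-1})$. An infinite run converging to $\x_*$ therefore has $\Delta_k\ge c''k^{-1/(m-2)}$.
\end{Proof}

\section{Indefinite Hankel tensors}

When $\lambda_{\min}<0$, the inequality in Lemma \ref{Ladm}(ii) is reversed. The norm then makes the roots compete with each other, and this is enough to encode a hard problem.

\begin{Theorem}
Fix an even $m\ge4$. Given a rational generating vector and a rational number $\gamma<0$, it is NP-hard to decide whether the smallest Z-eigenvalue of the Hankel tensor is at most $\gamma$. By a change of sign, computing the largest Z-eigenvalue is also NP-hard.
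\end{Theorem}
\begin{Proof}
We reduce from the NP-complete problem {\sc Partition} \cite{GJ}. Given positive integers $a_1,\ldots,a_d$, it asks whether $\sum_i\sigma_ia_i=0$ for some signs $\sigma_i=\pm1$. Put
\[
A=\sum_ia_i,\qquad \delta=\frac{1}{2^{m+5}A^2(1+A)^m},\qquad \epsilon=\frac{\delta}{6m\,d^d},\qquad \eta=\epsilon^2\delta^2 .
\]
Let $c_i=2i-d-1$, $w(s)=\prod_{i=1}^d(s-c_i)$ and $u_i=1/(s-c_i)$. We use the linear coordinates $y_0,\ldots,y_d$ on $P_d$ given by
\[
p(t)=\epsilon^dq(t/\epsilon),\qquad q=w\,\Big(y_0+\delta\sum_{i=1}^da_iy_iu_i\Big).
\]
Since $\sum_ic_i=0$, the two leading coefficients of $p$ are $y_0$ and $\epsilon\delta Y$, where $Y=\sum_{i\ge1}a_iy_i$.

The space $P_{md}/w^m$ has the basis consisting of $1$ and the $u_i^k$ with $1\le k\le m$. Define a functional $\Lambda$ on it by
\[
\Lambda(1)=d\Big(\frac m2-1\Big),\qquad \Lambda(u_i^2)=\frac{-1}{(m-1)\delta^2a_i^2},\qquad \Lambda(u_i^m)=\frac1{\delta^ma_i^m},
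\]
and let it vanish on the other basis elements. Set
\[
F(p)=-y_0^m+2A^2\eta\,\Lambda(q^m/w^m).
\]
Both terms are linear in $p^m$, so $F$ is a Hankel form. Its generating vector is rational and can be computed by partial fractions in polynomial time.

Let $y_0=1$. The terms of $\Lambda(q^m/w^m)$ which involve at most one variable add up to
\[
W=\sum_{i=1}^dV(y_i),\qquad V(y)=y^m-\frac m2y^2+\frac m2-1=(y^2-1)^2\sum_{j=1}^{m/2-1}j\,y^{m-2-2j}.
\]
The last expression shows that $V(y)\ge(|y|-1)^2$ and $y^m\le2^m(1+V(y))$.

Now consider a monomial $y^\alpha$ with at least two variables. The partial fraction expansion of $u^\alpha=\prod_iu_i^{\alpha_i}$ contains neither $1$ nor any $u_i^m$. It contains $u_i^2$ only if $\alpha_i\ge2$. In that case $|\alpha|\ge3$, and the coefficient has modulus at most one, by Cauchy's estimate on $|s-c_i|=1$. There are at most $m/2$ such indices, so $\delta^{|\alpha|}|\Lambda(u^\alpha)|\le\delta$. By the multinomial theorem,
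\[
|\Lambda(q^m/w^m)-W|\le\delta(1+A)^m\max_{0\le i\le d}y_i^m\le\frac{1+W}{32A^2}.
\]
Thus, for $y_0=1$,
\begin{equation}\label{approx}
|F(p)+1-2A^2\eta W|\le\frac{\eta(1+W)}{16}.
\end{equation}

Suppose that a partition exists, and take $y_i=\sigma_i$. Then $W=Y=0$ and $F(p)\le-1+\eta/16$. The absolute values of the coefficients of $q$ add up to at most $2d^d$. So $\|p\|^2\le1+4d^{2d}\epsilon^4$, and
\[
\|p\|^{-m}\ge1-2m\,d^{2d}\epsilon^4\ge1-\eta/16 .
\]
Hence $\lambda_{\min}\le-1+\eta/8$.

Suppose that no partition exists. For any $y$ with $y_0=1$, choose signs $\sigma_i$ with $\sigma_iy_i\ge0$. Then
\[
1\le\Big|\sum_i\sigma_ia_i\Big|\le|Y|+A\sqrt W,
\]
so $Y^2+A^2W\ge1/2$. We also have $\|p\|^m\ge1+\eta Y^2$. By (\ref{approx}),
\[
F(p)+\Big(1-\frac\eta4\Big)\|p\|^m\ge\eta\Big(A^2W-\frac1{16}-\frac14+\frac34Y^2\Big)\ge\frac{\eta}{16}.
\]
By homogeneity and continuity, $\lambda_{\min}\ge-1+\eta/4$. So $\gamma=-1+\eta/8$ separates the two cases.
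\end{Proof}

\section{Conclusion}

The eigenvectors of the smallest eigenvalue of a positive semidefinite, non-deficient Hankel tensor form a strictly interlacing family of real-rooted polynomials. This structure gives a relative approximation scheme for the smallest Z-eigenvalue of strong Hankel tensors, and a sharp rate for ACSA at the eigenvalue zero. Without semidefiniteness, the structure fails and exact computation is NP-hard.

Several questions remain. Algorithm \ref{alg} uses the convexity of $F$, and we do not know a relative approximation scheme for all positive definite Hankel tensors. Its constants are also too large for practical use. We have not determined the complexity of exact computation in the positive definite case, nor the worst KL exponent at a positive smallest eigenvalue.

\end{document}
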